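# Exact Functional Observers of Order Five for Analytic Systems on Compact Sets

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper asks how many states an observer needs in order to reproduce one function of the state exactly. Consider a real analytic system on a compact positively invariant set, and a real analytic functional that is determined by the measured signal. We prove that five states suffice, whatever the dimension of the system and the number of sensors. The observer is time-invariant, one of its states is an angle, and its right-hand side is bounded but discontinuous. From every initial observer state, every Krasovskii solution gives the exact value after a finite time, and sufficiently small noise causes only small errors. Locally Lipschitz observers with bounded solutions admit no such bound on the order, even for linear systems. The result is an existence theorem and gives no useful estimate of the noise tolerance.

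## 1. INTRODUCTION

Feedback laws, inferential controllers and monitoring schemes often depend on a single quantity derived from a large state vector. A functional observer estimates that quantity directly, and it is useful to the extent that it is smaller than a state observer. The basic question is how small it can be.

For observable linear systems, Luenberger [1, 2] showed that the observability index minus one is always a sufficient order. Much later work has sought lower orders [3, 4], and Fernando [5] recently determined the minimum order of linear observers with assignable poles. For a fixed number of sensors, the order needed in this theory grows with the dimension of the system.

Nonlinear versions of Luenberger's state observer were developed in [6, 7]. Kravaris and Venkateswaran [8] formulated the corresponding functional observer problem. They asked when the order can be brought below $n-p$, the number of states minus the number of sensors. They obtained necessary and sufficient conditions for two classes of observers with linear error dynamics, and found these conditions restrictive. The later construction [9] applies much more widely, but in general it involves derivatives of the measurement. Discontinuous observers can be exact in finite time, as Levant's differentiator [10] shows, but that differentiator uses $k+1$ states for a derivative of order $k$.

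The present work shows that, for bounded analytic systems, the growth of the order disappears when discontinuous dynamics is allowed. We consider

$$\frac{dx}{dt}=F(x),\qquad y=H(x),\qquad z=q(x), \tag{1.1}$$

where $x\in\mathbb R^n$ is the state, $y\in\mathbb R^p$ is measured and $z\in\mathbb R$ is to be estimated. The state lies in a compact positively invariant set $X$, and $F,H,q$ are real analytic near $X$. The main result, Proposition 2, states that *whenever the signal $y$ determines $z$, a time-invariant system with five states and a bounded discontinuous right-hand side reproduces $z$ exactly after a finite time.* The hypothesis is necessary for an exact observer of any order.

Universal approximation theorems for filters, such as [11], allow the system and its dimension to change with the accuracy. Here one system has zero error. In this respect the result resembles Kolmogorov's superposition theorem [12], from which we borrow the use of staggered grids. The scheme of successively smaller corrections on finer scales goes back to Nash [13]. Section 3 adapts the Lie bracket method of ensemble control [14, 15].

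The price of the low order is a vector field with structure on infinitely many scales, and we do not propose it as a practical design. We also do not claim that five is the least possible order.

Section 2 defines exact observers. Section 3 shows how the measurement can steer a scalar state. Section 4 constructs a planar filter, which is the main part of the proof, and Section 5 completes the observer. Section 6 treats linear systems and shows that Lipschitz observers cannot have bounded order. Section 7 extends the result to some infinite-dimensional families of signals.

## 2. DEFINITION OF AN EXACT FUNCTIONAL OBSERVER

For a bounded Borel map $\varphi$, put

$$K[\varphi](\zeta)=\bigcap_{\delta>0}\overline{\rm co}\,\{\varphi(\zeta'):|\zeta'-\zeta|<\delta\}.$$

A *solution* of $\dot\xi=\varphi(\xi,y)$ is an absolutely continuous function with $\dot\xi\in K[\varphi](\xi,y(t))$ almost everywhere. The regularization acts on all arguments, including the measurement and any explicit time. These are Krasovskii solutions, and they include all Filippov and Carathéodory solutions. The notion is invariant under smooth changes of coordinates. For continuous $y$, solutions exist for all $t\ge0$ from every initial state [16, 17].

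We will use the following standard consequence of the Arzelà–Ascoli theorem and the convergence theorem for differential inclusions [17, Section 1.4].

**(C)** *On a compact time interval, let $\dot\xi_i\in K[\varphi](\xi_i,y_i(t))+d_i(t)$, with bounded initial values. Suppose that $y_i\to y$ uniformly, and that the $d_i$ are uniformly bounded and tend to zero in $L^1$. Then a subsequence of $\xi_i$ converges uniformly to a solution driven by $y$.*

**Definition 1**: *Let $\varphi$ be bounded and Borel, and let $\omega$ be continuous. The system*

$$\frac{d\xi}{dt}=\varphi(\xi,y),\qquad \hat z=\omega(\xi,y) \tag{2.1}$$

*is an exact functional observer on $X$ if, for every $x(0)\in X$ and every $\xi(0)$, every solution satisfies $\hat z(t)=z(t)$ for all sufficiently large $t$. Its order is the number of components of $\xi$. A component may be an angle in $\mathbb R/\mathbb Z$.*

As in [9, 18], $q$ is *functionally observable on $X$* if any two initial states in $X$ that produce the same signal $y$ have the same value of $q$. In that case the set $\mathcal S$ of pairs $(y,z)$ generated on $[0,\infty)$ has three properties.

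- **(A1)** $\mathcal S$ is invariant under left shifts in time. It is compact for locally uniform convergence of $z$ and of $y$ with all its derivatives.
- **(A2)** The signals $z$ have a common Lipschitz constant $L_z$.
- **(A3)** If two pairs have measurements whose derivatives of all orders $k\ge0$ agree at one time, then the pairs coincide.

The first two follow from compactness and invariance of $X$. For (A3), analyticity makes the measurements identical, and functional observability then applies at every time. The construction uses nothing else about (1.1).

Let $\mathcal Y$ be the compact set of restrictions of the signals $y$ to $[0,1]$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. Fix $R,L>0$ with $\|y\|<R$ and $\|\dot y\|<L$ on $\mathcal Y$. By (A1) and (A3), there is a continuous function $Z$ on $[0,1]\times\mathcal Y$ with $z(t)=Z(t,y)$.

## 3. STEERING A SCALAR STATE BY MEANS OF THE MEASUREMENT

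We write $\eta\in\mathbb R^p$ for a value of the measurement. A *switching law* is a Borel map $\mu(t,\eta)$ into a finite set such that, for each $y\in\mathcal Y$, it is constant near $(t,y(t))$ for all but finitely many $t$. The remaining times are called *exceptional* for $y$.

A *program* on a time interval $J\subset[0,1]$, supported in a bounded open interval $I$, is a scalar equation

$$\dot r=V_{\mu(t,y(t))}(t,r),\qquad t\in J.$$

Here $\mu$ is a switching law, and each $V_j$ is smooth and vanishes for $r$ outside a compact subset of $I$. The *speed* of the program is $\max_j\sup|V_j|$. Its *endpoint map* sends $(y,r)$ to the final value of the solution that starts at $r$. We write $\exp(cV)$ for the time-$c$ flow of a vector field $V$.

**Lemma 1**: *Let $V\in C_c^\infty(I)$ and $\alpha\in C(\mathcal Y)$. On any time interval $J$, the map $(y,r)\mapsto\exp(\alpha(y)V)(r)$ is a uniform limit of endpoint maps of programs supported in $I$ with speed at most $4|I|/|J|$.*

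**Proof**: i) *Programs of unrestricted speed.* Choose an open interval $I_0$ containing the support of $V$, with closure in $I$. Let $t_0$ be the left end of the middle third of $J$. Let $\mathcal P$ consist of the continuous maps on $\mathcal Y\times\mathbb R$ which, for every $\delta>0$, are uniform limits of endpoint maps of programs supported in $I_0$ and acting on compact subintervals of $(t_0,t_0+\delta)$.

The set $\mathcal P$ is closed under uniform limits. It is also closed under composition in $r$: first approximate the second factor, and then approximate the first factor on an earlier interval. Therefore

$$\mathcal A=\{\alpha\in C(\mathcal Y):\ \exp(\alpha W)\in\mathcal P\text{ for all }W\in C_c^\infty(I_0)\}$$

is a closed vector space containing the constants.

To sample a component $y_i$ near a time $t_1$, use the following program on $[t_1-\delta,t_1+\delta]$, where $R/\delta>L$. Apply $RW/(2\delta)$ while $y_i(t)>R(t-t_1)/\delta$, and apply its negative otherwise. There is exactly one switching time $t^*$, and the endpoint map is $\exp(y_i(t^*)W)$. As $\delta\to0$, $y_i(t^*)\to y_i(t_1)$ uniformly on $\mathcal Y$. Concatenating such programs gives finite differences, so $\mathcal A$ contains every function $y\mapsto y_i^{(k)}(t_0)$. These functions separate points by (A3).

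Next let $\alpha_1,\alpha_2\in\mathcal A$. A commutator of the time-$\sqrt t$ flows of $\alpha_1W_1$ and $\alpha_2W_2$ agrees with the time-$t$ flow of $\alpha_1\alpha_2[W_1,W_2]$ up to $O(t^{3/2})$. A product of two time-$t$ flows agrees with the flow of the sum of the fields up to $O(t^2)$. Both estimates are uniform in $(y,r)$. Taking $t=1/N$ and $N$-th powers shows that $\exp(\alpha_1\alpha_2W)\in\mathcal P$ whenever $W$ is a sum of two brackets. Every $W$ is such a sum, because

$$2W=[1,rW]-[r,W],\qquad [W_1,W_2]=W_1W_2'-W_2W_1',$$

and the fields $1$ and $r$ can be cut off away from the support of $W$. Thus $\mathcal A$ is an algebra, and the Stone–Weierstrass theorem gives $\mathcal A=C(\mathcal Y)$.

ii) *Reduction of the speed.* Take a program from part i) on the middle third of $J$. Let $\Psi$ be an increasing diffeomorphism that is the identity outside a compact subset of $I$ and is affine with slope $d$ on $I_0$.

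During the first third of $J$, follow the isotopy $\mathrm{id}+\lambda(t)(\Psi-\mathrm{id})$, where $\lambda$ rises smoothly from $0$ to $1$ and $|\dot\lambda|\le4/|J|$. During the middle third, run the image of the program under $\Psi$, whose speed is multiplied by $d$. During the last third, reverse the isotopy. The endpoint map is unchanged, and the speed bound holds for small $d$. $\square$

**Lemma 2**: *Let $r_0,r_1$ be continuous on a compact set $\mathcal Y'\subset\mathcal Y$, with $|r_1-r_0|\le D$. For every interval $J$ and every $\delta>0$, some program on $J$ takes $r_0(y)$ to within $\delta$ of $r_1(y)$ for all $y\in\mathcal Y'$. Its speed is at most $80D/|J|$, and its fields vanish at distances greater than $10D$ from the range of $r_0$.*

**Proof**: Let $V\in C_c^\infty(0,10D)$ equal $1$ on $[D,9D]$. Let $\pi:\mathbb R\to[0,1]$ be continuous, equal to $0$ within $2D$ of $10D\mathbb Z$ and to $1$ within $2D$ of $5D+10D\mathbb Z$.

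First flow along the sum of the translates of $V$ by $10D\mathbb Z$, for time $\pi(r_0)(r_1-r_0)$. Then flow along the sum of its translates by $5D+10D\mathbb Z$, for time $(1-\pi(r_0))(r_1-r_0)$. Whenever one of these times is nonzero, the corresponding field equals $1$ between $r_0$ and $r_1$. The composition therefore takes $r_0$ to $r_1$.

Keep only the translates whose intervals meet the range of $r_0$, and extend both flow times continuously to $\mathcal Y$. Apply Lemma 1 on each half of $J$, using the same switching law on all translates. $\square$

## 4. A PLANAR FILTER THAT LOCATES THE MEASUREMENT TO EVERY ACCURACY

We will build a filter with state $a\in\mathbb R^2$ and a collection of open sets, called certificates. The filter can visit a certificate only when $y$ is close to a known signal. Certificates of every accuracy must be visited in every time interval.

To leave room for all of them in the plane, the state is kept on curves. Each generation of certificates is placed at the ends of short teeth attached to the existing curves. The teeth then serve as curves for the next generation. The following definition records what this induction needs.

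**Definition 2**: *A switched filter is an equation*

$$\dot a=f(t,a,y),\qquad f(t,a,\eta)=f_{\mu(t,\eta)}(t,a),\qquad 0\le t\le1,$$

*where $\mu$ is a switching law and the modes $f_j$ are bounded Borel maps with*

$$f_j(t,a)=-2a/|a|\quad\text{for }|a|\ge1-t,\ a\neq0. \tag{4.1}$$

*Sets $\Lambda_y\subset[0,1]\times\mathbb R^2$, $y\in\mathcal Y$, are tracks for the filter if they contain $(0,0)$, satisfy $|a|<1-t$ for $t<1$, and have the following property. From each point of $\Lambda_y$, the forward solution driven by $y$ is unique, its graph stays in $\Lambda_y$, and $(t,a(t),y(t))$ is regular for all but finitely many $t$.*

*Here $(t_0,a_0,\eta_0)$ is regular if there are a neighborhood $N$ of $(t_0,a_0)$, smooth coordinates $(t,u,h)$ on $N$, and an open ball $B$ about $\eta_0$ such that, for all $y\in\mathcal Y$:*

- **(R1)** *$\Lambda_y\cap N\subset\{h=0\}$, and $\Lambda_y$ contains every point of $N\cap\{h=0\}$ at whose time $y(t)\in B$.*
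- **(R2)** *If $(t,a)\in\Lambda_y\cap N$ and $t$ is not exceptional for $y$, then the active mode $f_{\mu(t,y(t))}$ is smooth on $N$.*

A first example has the single mode $-a/(1-t)$ for $|a|<1-t$, completed by (4.1). Its tracks consist of the points with $a_2=0$ and $|a_1|<1-t$, together with the point $t=1$, $a=0$.

For a filter with tracks, let $T(t,y)$ be the solution with $a(0)=0$. It is continuous in $(t,y)$ by uniqueness and (C). A *certificate of accuracy $\varepsilon$* is an open set $O\subset(0,1)\times\mathbb R^2\times\mathbb R^p$, with a label $y_O\in\mathcal Y$, such that

$$(t,T(t,y),y(t))\in O\quad\Longrightarrow\quad\|y-y_O\|<\varepsilon .$$

The *windows of level $m$* are the intervals $[l/m,(l+1)/m]$, $0\le l<m$.

**Lemma 3**: *Let $f$ be a switched filter with tracks, let $\delta>0$, and let $m\ge1$. There is a switched filter $\tilde f$ with tracks such that $\sup|\tilde f-f|\le\delta$. It has finitely many certificates of accuracy $1/m$, and for every $y\in\mathcal Y$ at least one of them is visited during each window of level $m$.*

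**Proof**: *Step 1. Choice of sites.* Fix $y_0\in\mathcal Y$ and a window. Choose a nonexceptional time $t_0$ inside the window at which the solution driven by $y_0$ is regular. Let $N,B$ be the corresponding sets, and put $\eta_0=y_0(t_0)$. After shrinking, $N$ lies over the window and in the cone $|a|<1-t$, and a single mode $f_*$ is selected for all times of $N$ and all $\eta\in B$.

Call a mode *relevant* if it is active, at a nonexceptional time $t$, for some $y$ whose track contains a point $(t,a)\in N$. By (R2), relevant modes are smooth on $N$. By (R1) and invariance of $\Lambda_{y_0}$, the flow of $f_*$ preserves $\{h=0\}$ near the chosen point. We may therefore take $u,h$ to be constant along this flow and zero at that point. Shrink $N$ so that the chart, its inverse and the relevant modes have bounded first derivatives.

Let $v_j$ be the $u$-component of a relevant mode $f_j$. Fix $w\in(0,1)$ such that every $v_j+w$ is nonzero at the chosen point. We take $w$ as small as Step 4 requires, which depends only on $\delta$ and the bounds just fixed. Shrink $N$ to a box

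$$t\in J,\qquad |u|<4\rho,\qquad |h|<\rho,$$

on which every $v_j+w$ is bounded away from zero. Let $2r$ be the radius of $B$. After shrinking $J$, there is a compact neighborhood $\mathcal Y'$ of $y_0$ in $\mathcal Y$ such that, for $y\in\mathcal Y'$ and $t\in J$,

$$\|y-y_0\|\le\frac1{2m},\qquad |y(t)-\eta_0|<\frac r2,\qquad (t,T(t,y))\in N\cap\{|u|<\rho\}. \tag{4.2}$$

For each window, finitely many sets $\mathcal Y'$ cover $\mathcal Y$. We call the corresponding data *sites*. Choose a different time $t_1\in J$ for each site, and shrink the intervals $J$ to disjoint neighborhoods of these times.

We modify the filter at each site on $[t_1,t_1+20\tau]$, in increasing order of $t_1$. The changes will be bounded by $\delta$, and their total duration tends to zero with $\tau$. By (C) and uniqueness for $f$, they change $T$ by an amount that tends to zero uniformly. Hence, for small $\tau$, (4.2) still holds at the time $t_1$ of each site when its turn comes. It remains to treat one site, with $w$ fixed and $\tau$ small.

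*Step 2. The modification.* From now on, time is measured from $t_1$ in units of $\tau$, and $u,h$ are measured in units of $w\tau$. Put $s=u+t$ and write velocities as $(\dot s,\dot h)$. Then $f_*=(1,0)$. In each relevant mode, $\dot s$ has a fixed sign and is bounded away from zero. All changes are made in

$$Q=\{0\le t\le20,\ |u|\le3\rho/(w\tau),\ |h|\le6\}.$$

For small $\tau$, a solution that meets $Q$ stays in $N$ throughout $0\le t\le20$, because velocities in the original units are bounded.

Define two sets in the variables $(t,\eta)$, for $0\le t\le20$:

$$G=\{|\eta-\eta_0|<r-2L\tau t\},\qquad E=\{|\eta-\eta_0|<r+2L\tau t\}.$$

A signal can leave $G$ but cannot enter it, and can enter $E$ but cannot leave it. It meets each of the two lateral boundaries at most once. For small $\tau$, we have $\eta\in B$ on $E$, and all signals in $\mathcal Y'$ stay in $G$.

There are two rounds, on $[0,10]$ and $[10,20]$. We describe the first. The second is the same with times shifted by $10$, apart from its steering program.

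| Time | $[0,2]$ | $[2,3]$ | $[3,4]$ | $[4,5]$ | $[5,9]$ | $[9,10]$ |
|---|---|---|---|---|---|---|
| Phase | steer | bend | lift | test | drain | unbend |

Let $s_k=4k$ range over the multiples of $4$ with $|s_k|\le2\rho/(w\tau)$. Choose a continuous function $\beta_0\le0$, smooth away from $0$, with $|\beta_0'|\le2$, equal to $-|s|$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Put

$$\beta(s)=w\sum_k\beta_0(s-s_k),$$

and use the left derivative of $\beta$ at its corners. Let $\lambda(t)\in[0,1]$ be a fixed smooth function equal to $0$ on $[0,2]$, to $1$ on $[3,9]$, and to $0$ near $10$.

The *base* is the curve $h=\lambda(t)\beta(s)$. For $3\le t\le9$, the *teeth* are the segments

$$s=s_k,\qquad 0<h<\ell(t):=\min\{t,4,9-t\}.$$

Each tooth is attached at a corner $(s_k,0)$ of the base. The new filter is defined in $Q$ by the following rules.

**(a)** Each relevant mode $(f^s,f^h)$ is replaced by its image under the shear $h\mapsto h+\lambda\beta$. This image is
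$$(f^s,\ f^h+\dot\lambda\beta+\lambda\beta'f^s),$$
with $f^s,f^h$ evaluated at $(t,s,h-\lambda\beta)$.

When $(t,\eta)\in E$, the sheared mode $f_*$ is further altered as follows. Each alteration defines new modes, which equal $f_*$ outside $Q$.

**(b)** In the steering phase, for $(t,\eta)\in G$, a program acts on $u$, and $\dot h=0$. The program is supported away from the sides of $Q$.

**(c)** In the lifting phase, for $(t,\eta)\in G$, the velocity is $(0,1)$ on the rectangles $|s-s_k|<1$, $0<h<5$. At the other points with $|s-s_k|<1$, it is
$$U(s-s_k)\,(1,\beta'(s)).$$
Here $|U|\le1$, $U=1$ on $(-\infty,0]\cup[3/4,\infty)$, $U=-1$ on $(0,1/2]$, and $U$ is smooth on $(0,\infty)$.

**(d)** In the testing phase, for $(t,\eta)\in G$, rule (c) applies with a different vertical velocity in the rectangles. That velocity is $W(h)$ plus the field of a program supported in $(1/4,4)$. The function $W$ is smooth, has values in $[0,1]$, equals $1$ near $0$, and vanishes for $h\ge1/4$.

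**(e)** For $3\le t\le9$ and $(t,\eta)\in E$, whenever (c) and (d) do not apply, the velocity is $(0,-1)$ in the wedges $5|s-s_k|<h<5$ and $(1,\beta'(s))$ elsewhere.

The new selection rule is a switching law. Its additional exceptional times come from the phase boundaries, the boundaries of $G$ and $E$, and the programs.

*Step 3. The new tracks.* Outside $Q$, leave $\Lambda_y$ unchanged. Inside $Q$, take its sheared image, and add the teeth at those times when $(t,y(t))\in E$. At such times the new track contains the whole base, by (R1). We verify Definition 2 for any choice of the programs. Only solutions that meet $Q$ need attention.

Suppose first that the signal has not entered $E$. Only rule (a) acts. In each mode $s$ is strictly monotone, so a solution meets the lines $s=s_k$ at finitely many times. Elsewhere the shear is a smooth change of coordinates. Undoing it gives a solution of the old filter, which proves uniqueness and invariance.

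Suppose next that the signal is in $E$. Near each point of the base or the teeth other than a corner, the active mode is smooth and the curve is invariant under it. In the bending and unbending phases $\dot s=1$, so corners are crossed instantly. Two other cases remain at a corner.

- Under (c) or (d), every velocity near the corner has $\dot h\ge w$. A solution from the corner immediately enters $h>0$, where $\dot s=0$. It therefore climbs the tooth, and it does not return under these rules.
- Under (e), the function $2(s-s_k)-h$ increases at rate at least $1$ near the corner. This function is negative on the wedge. A solution from the corner therefore leaves the wedge behind, has $\dot s=1$, and follows the base to the right.

Thus forward solutions are unique and meet corners only finitely often.

The strict inequality $h<\ell(t)$ is preserved on the teeth. Indeed, $\dot h\le1$ during lifting, the testing program preserves $h<4$, and $\dot h=-1$ during draining. All teeth are empty at $t=9$. Each round ends on the old track.

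It remains to check regularity. Discard the finitely many phase boundaries, exceptional times and corner passages. Points outside $Q$, or near its sides, are unaffected.

At a point of the base, use $h-\lambda\beta$ as the normal coordinate. All modes that can be active there are smooth nearby. If $y(t)\in B$, a small ball inside $B$ gives (R1). Otherwise the solution is a sheared old solution, which was regular except at finitely many times. The surface supplied by that old regularity lies in $\{h=0\}$, hence coincides with it locally, and its ball gives (R1).

At a point of a tooth, use $s-s_k$ as the normal coordinate. Choose the neighborhood to avoid the base and to lie below $\ell(t)$, and choose the ball so that all corresponding pairs $(t,\eta)$ lie in $E$. This gives (R1). A track meets this neighborhood only while its signal is in $E$, and the modes (c)–(e) are smooth there. This gives (R2).

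*Step 4. Choice of the programs and size of the change.* For $y\in\mathcal Y'$, let $S(y)$ be the value of $s$ at $t=0$. This is a continuous function of $y$. Let $\psi$ equal $4k$ on $[4k-1,4k+1]$ for every integer $k$, and interpolate linearly in between.

Use Lemma 2 to choose the steering programs so that, on $\mathcal Y'$,

$$\left|s(3)-\psi(S)+\tfrac12\right|<\tfrac1{10},\qquad \left|s(13)-\psi(S+2)+\tfrac12\right|<\tfrac1{10}. \tag{4.3}$$

Since $u$ is constant during bending, these are conditions on $u$ at the ends of the steering phases. The second program is chosen after the whole first round is fixed. Its initial position is then a continuous function of $y$, by Step 3 and (C). Outside the steering phases $|\dot u|\le2$ for these signals, so both required displacements are at most $40$. The speeds are therefore bounded by an absolute constant. For small $\tau$, the supports lie away from the sides of $Q$.

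Choose $\alpha\in C(\mathcal Y)$ equal to $2$ on $\mathcal Y'$ and to $0$ where $\|y-y_0\|\ge1/m$. Choose $V\in C_c^\infty(1/4,4)$ equal to $1$ on $[0.3,3.5]$. By Lemma 1, there is a testing program of speed at most $16$ whose endpoint map is within $1/10$ of $\exp(\alpha(y)V)$.

In the present units, rules (b)–(e) change velocities by an absolute constant. Rule (a) changes them by a bounded amount as well: $f^s=O(1/w)$, $|\beta'|\le2w$, and the displacement of the argument contributes $o(1)$ as $\tau\to0$. The unit of velocity is $w$. In the original coordinates the change is thus at most $Cw+o(1)$, where $C$ depends only on the bounds fixed before $w$ was chosen. Taking $Cw<\delta/2$ and then $\tau$ small gives the bound $\delta$.

*Step 5. The certificate.* Let $O$ consist of the triples $(t,a,\eta)$ such that $(t,a)$ is interior to $Q$, $h>2$, $(t,\eta)\in G$, and $t\in(5,9)\cup(15,19)$. Give it the label $y_0$.

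Let $y\in\mathcal Y'$. One of $S(y)$ and $S(y)+2$ lies within $1$ of a multiple of $4$. In the corresponding round, (4.3) places the state between $0.4$ and $0.6$ to the left of a tooth when lifting begins. Lifting ends with the state on that tooth at a height between $0.4$ and $0.6$. Testing raises it to at least $2.3$. It therefore visits $O$.

Conversely, suppose that the solution from $a(0)=0$, driven by some $y\in\mathcal Y$, visits $O$. Then it is on a tooth, and the signal has been in $G$ throughout that round. There are no teeth before lifting, so its height at the end of lifting was at most $1$. During testing, a height at most $1/4$ stays at most $1/4$. If $\alpha(y)=0$, a height in $(1/4,1]$ ends at most at $1.1$. Draining lowers states on the teeth and admits no new ones. Hence $\alpha(y)\ne0$, and $\|y-y_0\|<1/m$.

Modifications at later sites do not affect this conclusion. The sets $\mathcal Y'$ cover $\mathcal Y$ for each window, which completes the proof. $\square$

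We now pass to the limit.

**Proposition 1**: *Assume (A1)–(A3). There is a bounded Borel map $f(t,a,\eta)$ satisfying (4.1) for which the solution $T(t,y)$ with $a(0)=0$ is unique and continuous on $[0,1]\times\mathcal Y$. For every $m$, there are finitely many labels $y_i\in\mathcal Y$, continuous functions $\chi_i(t,a,\eta)\ge0$ and a number $A>0$ with the following properties. The $\chi_i$ vanish near $t=0$ and $t=1$, their sum is at most $1$, and for every $y\in\mathcal Y$,*

$$\chi_i(t,T(t,y),y(t))>0\quad\Longrightarrow\quad\|y-y_i\|<1/m, \tag{4.4}$$

$$\int_{\mathcal W}\sum_i\chi_i(t,T(t,y),y(t))\,dt\ge A\quad\text{for every window }\mathcal W\text{ of level }m. \tag{4.5}$$

**Proof**: Starting with the example after Definition 2, apply Lemma 3 successively with $m=1,2,\dots$. Denote the resulting filters and solutions by $f^m$ and $T^m$. The tolerances are chosen as follows.

Let $d_i$ be the distance to the complement of the $i$-th certificate of $f^m$. By compactness, there is $c_m\in(0,1/m)$ such that, for every $y$ and every window, some $d_i(t,T^m(t,y),y(t))$ is at least $3c_m$ at some time of that window.

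By (C) and uniqueness, there is $\delta_m>0$ such that every solution of

$$\dot a\in K[f^m](t,a,y)+\{v:|v|\le2\delta_m\},\qquad a(0)=0,$$

stays within $c_m$ of $T^m(\cdot,y)$, for all $y\in\mathcal Y$. Require also $\delta_m\le\delta_{m-1}/2$, and construct $f^{m+1}$ within $\delta_m$ of $f^m$.

The maps $f^m$ converge uniformly to a map $f$ with $|f-f^m|\le2\delta_m$. Every solution for $f$ starting at $0$ is within $c_m$ of $T^m$ for every $m$. It is therefore unique and equals the uniform limit $T=\lim T^m$.

Let $\chi_i$ be $\min\{1,\max\{d_i-c_m,0\}\}$, divided by the number of certificates of $f^m$. If $\chi_i>0$ along $T$, then $d_i>0$ along $T^m$, which gives (4.4). The integral in (4.5) is positive and continuous in $y$, so it has a positive minimum. $\square$

## 5. NECESSARY AND SUFFICIENT CONDITION FOR AN EXACT OBSERVER OF ORDER FIVE

We can now state and prove the main result.

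**Proposition 2**: *Let $F,H,q$ be real analytic near a compact positively invariant set $X$. An exact functional observer on $X$ exists if and only if $q$ is functionally observable on $X$. In that case, for every $c>0$, there is one of order five, of the form*

$$\begin{aligned}
\dot\theta&=\Gamma, &\qquad \dot a&=\Gamma f(\theta,a,y),\\
\dot\sigma&=\Gamma\big(g(\theta,a,\hat z,y)-b(\sigma)\big), &\qquad \dot{\hat z}&=-\Gamma M\operatorname{sign}\sigma .
\end{aligned} \tag{5.1}$$

*Here $\theta\in\mathbb R/\mathbb Z$, $a\in\mathbb R^2$, $\Gamma$ and $M$ are positive constants, $f$ is bounded and Borel, and $g,b$ are bounded and continuous. Every solution satisfies*

$$\hat z(t)=z(t),\quad\sigma(t)=0,\quad|a(t)|\le1\qquad\text{for }t\ge c\,(1+|a(0)|+|\sigma(0)|+|\hat z(0)|). \tag{5.2}$$

*The equations for $\theta$ and $a$ do not depend on $q$.*

**Proof**: i) *Necessity.* If two initial states give the same measurement, the same observer solution serves for both. Their signals $z$ therefore agree for large $t$. By analyticity they agree at $t=0$.

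ii) *Sufficiency.* We first take $\Gamma=1$. Let $f$ be the map of Proposition 1, evaluated at the representative $\theta\in[0,1)$. Choose

$$M\ge\max\{1,\ 2L_z,\ \sup|z|\},$$

and put

$$\kappa=\frac1{8M},\qquad\varepsilon_k=2^{-k},\qquad\ell_k=\kappa\varepsilon_{k+1}\qquad(k\ge1).$$

The error $e=\hat z-z$ satisfies $|\dot e|\le2M$.

*The filter settles.* By (4.1), the quantity $|a|-(1-\theta)$ decreases at unit rate while it is positive. It jumps downward when $\theta$ returns to $0$. Thus it is nonpositive after time $|a(0)|$, and $a=0$ at the end of that period. From some time $t_a\le|a(0)|+1$ onward, (A1) and Proposition 1 show that $a$ follows $T$ on every period. We work with $t\ge t_a$.

*Construction of $g$ and $b$.* Choose $m_k\ge2/\ell_k$ so large that

$$\|y-y'\|<1/m_k\quad\Longrightarrow\quad\sup_t|Z(t,y)-Z(t,y')|\le\varepsilon_k .$$

Let $\chi_{k,i}$, $y_{k,i}$ and $A_k$ be the data of Proposition 1 at level $m_k$. Let $\mathrm{dz}$ be the odd continuous function that is $0$ on $[0,2]$, is $1$ on $[3,\infty)$, and is linear in between. Define

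$$g_k(\theta,a,\hat z,\eta)=\sum_i\chi_{k,i}(\theta,a,\eta)\ \mathrm{dz}\!\left(\frac{\hat z-Z(\theta,y_{k,i})}{\varepsilon_k}\right).$$

This function is continuous, also at $\theta=0$, and $|g_k|\le1$. Along solutions, (4.4) gives

$$g_k\ne0\quad\Longrightarrow\quad g_ke>0\ \text{ and }\ |e|>\varepsilon_k. \tag{5.3}$$

Every interval of length $\ell_k$ contains a whole window of level $m_k$. Hence, by (4.5),

$$e\ge4\varepsilon_k\text{ on an interval of length }\ell_k\quad\Longrightarrow\quad\int g_k\,dt\ge A_k\text{ on that interval}. \tag{5.4}$$

The symmetric statement holds for negative errors. Set

$$\gamma_1=1,\qquad\gamma_{k+1}=\min\left\{\frac{\gamma_k}2,\ \frac{\gamma_kA_k}{8\ell_k}\right\},\qquad g=\sum_k\gamma_kg_k .$$

Let $\Phi$ be the continuous nondecreasing function with $\Phi(0)=0$ and $\Phi(\kappa\varepsilon_k)=4\gamma_k$, linear between these points and constant beyond $\kappa\varepsilon_1$. Applying (5.3) to the least $k$ with $g_k\ne0$ gives

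$$ge\ge0,\qquad |g|\le\tfrac12\Phi(\kappa|e|). \tag{5.5}$$

Let $\Theta$ be the inverse of $r\mapsto\int_0^r\Phi$, so that $\Theta(r)\le1+r$. Define

$$b(\sigma)=\operatorname{sign}(\sigma)\,\Phi(\Theta(|\sigma|)).$$

Where $\sigma>0$, we then have

$$\frac d{dt}\Theta(\sigma)=\frac{g}{\Phi(\Theta(\sigma))}-1. \tag{5.6}$$

*If $\sigma$ is nonzero, it has the sign of the error.* Write $r^+=\max\{r,0\}$ and let $D=\Theta(\sigma^+)-\kappa e^+$. Where $D>0$, (5.5) and (5.6) give

$$\dot D\le-\tfrac12+2M\kappa=-\tfrac14 .$$

Hence $D\le0$ after the time $t_b=t_a+4\Theta(|\sigma(t_a)|)$. By this inequality and its symmetric counterpart, for $t\ge t_b$,

$$\sigma>0\Rightarrow e>0,\qquad\sigma<0\Rightarrow e<0. \tag{5.7}$$

*If the error is nonzero, so is $\sigma$.* Suppose that $t'>t_b$, $e(t')>0$ and $\sigma(t')=0$. For large $k$, the interval $[t'-\ell_k,t']$ lies after $t_b$, and $e\ge4\varepsilon_k$ on it. On this interval $\sigma\ge0$ by (5.7), and $g\ge\gamma_kg_k\ge0$.

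By (5.6), $\Theta(\sigma)$ decreases at most at unit rate. Since it vanishes at $t'$, it is at most $\ell_k$ throughout the interval. Therefore $b(\sigma)\le\Phi(\ell_k)=4\gamma_{k+1}$, and (5.4) gives

$$0\ge\sigma(t')-\sigma(t'-\ell_k)\ge\gamma_kA_k-4\ell_k\gamma_{k+1}\ge\tfrac12\gamma_kA_k>0 .$$

This is a contradiction. The case $e(t')<0$ is symmetric.

*Convergence.* For $t>t_b$, we have shown that $\operatorname{sign}\sigma=\operatorname{sign}e$. Consequently $|e|$ decreases at rate at least $M-L_z\ge M/2$ while it is nonzero. It reaches zero and stays there, and so does $\sigma$.

Since $|g|\le2$, we have $|\sigma(t_a)|\le|\sigma(0)|+2t_a$. Also $|e(t_b)|\le|\hat z(0)|+M+2Mt_b$. These bounds give (5.2) with an absolute constant $c_0$ in place of $c$.

Finally, apply the construction to the slowed system $\dot x=F(x)/\Gamma$, with $\Gamma=c_0/c$, and restore the time scale. This gives (5.1) and (5.2). $\square$

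The last equation of (5.1) thus acts as a relay on the unmeasured error $\hat z-z$. The other four states supply its sign. Since $\theta$ and $a$ can be shared, any $r$ analytic functionally observable quantities can be estimated together with $3+2r$ states.

Exactness does not depend on discarding solutions of a discontinuous equation. It also degrades continuously under perturbations.

**Corollary 1**: *Under the hypotheses of Proposition 2, let $q$ be functionally observable and let $R_0>0$. There is $t^*>0$ with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, under measurable measurement noise and additive disturbances in (5.1) bounded by $\delta$, every solution with $|a(0)|+|\sigma(0)|+|\hat z(0)|\le R_0$ satisfies $|\hat z(t)-z(t)|\le\varepsilon$ for all $t\ge t^*$.*

**Proof**: Enlarge $R_0$ so that $R_0\ge2+\sup|z|$, and put $t^*=c(1+R_0)$. By (C), (A1) and (5.2), for small $\delta$ the error is at most $\varepsilon$ on $[t^*,2t^*]$, and the state at time $t^*$ again satisfies the initial bound. Repeat the argument from the times $t^*,2t^*,\dots$. $\square$

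## 6. FUNCTIONAL OBSERVERS FOR LINEAR SYSTEMS

Proposition 2 applies to an observable linear system on any compact positively invariant set. With one sensor, Luenberger's general bound is $n-1$, whereas (5.1) has five states.

The following elementary example shows that nonlinearity alone cannot give a bound independent of $n$. Consider the linear system of dimension $n=2m$ that generates

$$y(t)=\sum_{k=1}^m(x_{2k-1}\cos kt+x_{2k}\sin kt),\qquad z=y^{(m)}, \tag{6.1}$$

where $x$ denotes the initial state and ranges over the closed unit ball $X$.

**Proposition 3**: *Let $\dot\xi=\varphi(\xi,y)$, $\hat z=\omega(\xi,y)$ have state space $\mathbb R^\nu$ and locally Lipschitz $\varphi,\omega$. Suppose that for each $x\in X$ in (6.1) it has a bounded solution with $\hat z-z\to0$. Then $\nu\ge n/2$.*

**Proof**: For each $x$, take a limit point $\xi_x$ of the sequence $\xi(2\pi j)$. By periodicity, the solution starting at $\xi_x$ is bounded and has $\hat z\equiv z$. Let $X_N$ be the set of $x$ for which this solution is bounded by $N$.

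The derivatives $y(0),\dots,y^{(2m-1)}(0)$ are linear coordinates for $x$. Let $P$ be the $m$-dimensional subspace on which the first $m$ of them vanish. For two points of $X_N\cap P$, write $\Delta$ for differences. Taylor's formula gives, for small $t$,

$$\sup_{[0,t]}|\Delta y|\le Ct^m|\Delta x|,\qquad\sup_{[0,t]}|\Delta z|\ge C^{-1}t^{m-1}|\Delta x|.$$

Gronwall's inequality gives, for $t\le1$,

$$\sup_{[0,t]}|\Delta z|\le C_N\Big(|\Delta\xi_x|+\sup_{[0,t]}|\Delta y|\Big).$$

Fixing a sufficiently small $t$, we obtain $|\Delta x|\le C_N'|\Delta\xi_x|$. Thus $X_N\cap P$ is a Lipschitz image of a subset of $\mathbb R^\nu$. If $\nu<m$, all these sets have measure zero in $P$. This is impossible, since they cover its unit ball. $\square$

## 7. A MORE GENERAL FUNCTIONAL OBSERVER PROBLEM

The sufficiency proof used only (A1)–(A3). It therefore also proves the following statement, in which the signals need not come from a finite-dimensional system.

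**Proposition 2′**: *Let $\mathcal S$ be any family of pairs $(y,z)$ satisfying (A1)–(A3). For every $c>0$, there is a system of the form (5.1) such that (5.2) holds for every pair in $\mathcal S$ and every solution.*

*Example*: Fix $\Omega>0$, and consider all smooth functions $y:\mathbb R\to\mathbb R$ with

$$|y^{(k)}(t)|\le\Omega^k\qquad\text{for all }t\text{ and all }k\ge0 .$$

By Bernstein's inequality, this class contains every signal bounded by $1$ with spectrum in $[-\Omega,\Omega]$. It is shift invariant and is compact by the Arzelà–Ascoli theorem. Its members equal their Taylor series everywhere.

Hence (A1)–(A3) hold for $z(t)=y^{(k)}(t+d)$, for any fixed $k\ge0$ and $d\in\mathbb R$. After a finite transient, a system with five states can therefore act on this entire class as an exact differentiator of any given order, an exact delay, or an exact predictor.

Assumption (A3) is used in an essential way in Lemma 1. The result does not cover the larger classes treated in [10], where only one derivative of the signal is assumed bounded.

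## 8. CONCLUSION

For analytic systems on compact positively invariant sets, functional observability is equivalent to the existence of an exact finite-time functional observer of order five with bounded discontinuous dynamics. No further structural condition on the system or the functional is needed. Locally Lipschitz observers with bounded solutions may require order $n/2$, so the growth of the order with the dimension depends on the regularity required of the observer. Two questions are left open here: the least universal order, and the best noise tolerance that an observer of fixed order can have.

## REFERENCES

1. Luenberger, D., *Observers for multivariable systems.* IEEE Transactions on Automatic Control, 1966. **11**(2): p. 190-197.
2. Luenberger, D., *An introduction to observers.* IEEE Transactions on Automatic Control, 1971. **16**(6): p. 596-602.
3. Darouach, M., *Existence and design of functional observers for linear systems.* IEEE Transactions on Automatic Control, 2000. **45**(5): p. 940-943.
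4. Fernando, T.L., H.M. Trinh, and L. Jennings, *Functional observability and the design of minimum order linear functional observers.* IEEE Transactions on Automatic Control, 2010. **55**(5): p. 1268-1273.
5. Fernando, T., *Complete characterization of minimum-order functional observers from Darouach to Luenberger.* arXiv:2609.37992, 2026.
6. Kazantzis, N. and C. Kravaris, *Nonlinear observer design using Lyapunov's auxiliary theorem.* Systems & Control Letters, 1998. **34**(5): p. 241-247.
7. Andrieu, V. and L. Praly, *On the existence of a Kazantzis–Kravaris/Luenberger observer.* SIAM Journal on Control and Optimization, 2006. **45**(2): p. 432-456.
8. Kravaris, C. and S. Venkateswaran, *Functional observers with linear error dynamics for nonlinear systems.* arXiv:2101.11148, 2021.
9. Kravaris, C., *On functional observability of nonlinear systems and the design of functional observers with assignable error dynamics.* arXiv:2501.00167, 2025.
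10. Levant, A., *Higher-order sliding modes, differentiation and output-feedback control.* International Journal of Control, 2003. **76**(9-10): p. 924-941.
11. Boyd, S. and L.O. Chua, *Fading memory and the problem of approximating nonlinear operators with Volterra series.* IEEE Transactions on Circuits and Systems, 1985. **32**(11): p. 1150-1161.
12. Kolmogorov, A.N., *On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition.* Doklady Akademii Nauk SSSR, 1957. **114**: p. 953-956.
13. Nash, J., *$C^1$ isometric imbeddings.* Annals of Mathematics, 1954. **60**(3): p. 383-396.
14. Li, J.-S. and N. Khaneja, *Ensemble control of Bloch equations.* IEEE Transactions on Automatic Control, 2009. **54**(3): p. 528-536.
15. Agrachev, A., Yu. Baryshnikov, and A. Sarychev, *Ensemble controllability by Lie algebraic methods.* arXiv:1603.07133, 2016.
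16. Filippov, A.F., *Differential Equations with Discontinuous Righthand Sides.* 1988, Dordrecht: Kluwer.
17. Aubin, J.-P. and A. Cellina, *Differential Inclusions.* 1984, Berlin: Springer.
18. Montanari, A.N., L. Freitas, D. Proverbio, and J. Gonçalves, *Functional observability and subspace reconstruction in nonlinear systems.* Physical Review Research, 2022. **4**: 043195.
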